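# Diversity-induced chaos in self-induced stochastic resonance at weak coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nearly synchronous firing in a finite network of weakly and globally coupled FitzHugh–Nagumo neurons, in the small-noise limit where self-induced stochastic resonance makes each isolated neuron exactly periodic. We prove that diversity of the order of the coupling, at fixed mean excitability, can leave the spike trains irregular in this limit. Under explicit conditions on the noise level and the excitability parameters, this happens precisely when a walk built from the spacings of those parameters sets a record. Close enough to the upper edge of the noise window, each record contributes one positive Lyapunov exponent.

---

Heterogeneity often helps the units of an excitable network to act together. It can amplify the response to a weak signal [1], improve coherence resonance [2] and, when placed in the couplings, strengthen stochastic resonance [3]. Self-induced stochastic resonance (SISR) is a natural setting in which to look for the opposite effect. When the noise and the time scale ratio vanish together at a suitable rate, a single excitable neuron fires with perfect regularity [4,5].

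Yamakou, Heinsalu, Patriarca and Scialla [6] reported that diversity degrades SISR in a FitzHugh–Nagumo network, and named the effect diversity-induced decoherence. In their account, supported by simulations at finite noise, diversity flattens a mean-field double well and so closes the window of admissible noise. Suppose, however, that the mean excitability is fixed and that every neuron keeps its double well and stays inside its window. Can any decoherence survive in the limit where the jitter caused by noise has disappeared?

In this Letter we prove that it can, for weak coupling and nearly synchronous initial states. The spike times become deterministic, but beyond an explicit threshold the most excitable neurons fire ahead of the rest by an amount that never settles. Under conditions stated below, the coefficient of variation is then bounded away from zero, and under one more inequality we count the unstable directions exactly. The outcome is decided by the spacings of the excitability parameters: a profile can be chaotic while its mirror image, with the same variance, is periodic.

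Several ingredients have precedents. The recruitment of one relaxation oscillator by the jump of another is the fast threshold modulation of Somers and Kopell [7]. Loss of synchrony through heterogeneity was studied for pulse-coupled and relaxation oscillators in Refs. [8–10], and the description of avalanches by a walk is familiar from fiber bundles [11]. Closest in mechanism is the work of Tang, Mees and Chua [12], who found chaos in a periodically triggered relaxation circuit. There, as here, expansion comes from the unequal speeds of the two slow phases. With one record, our limiting return map reduces to a skew tent map, whose dynamics is classical [13]; higher-dimensional relatives are treated in Ref. [14]. What we add is the rigorous reduction of the noisy network, the record criterion, and the count of exponents.

We consider the network of Ref. [6], with the same recovery parameters:

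$$
\begin{aligned}
dv_i&=\Big[f(v_i,a_i)-w_i+K\sum_{j=1}^N(v_j-v_i)\Big]dt+\sigma_n\,dB_i,\\
dw_i&=\varepsilon(v_i-2w_i)\,dt .
\end{aligned}\tag{1}
$$

Here $f(v,a)=v(a-v)(v-1)$, $N\ge2$, and the $B_i$ are independent Brownian motions. We take

$$
a_i=A+K\alpha_i,\qquad 0<A<\tfrac12,\qquad \alpha_1<\dots<\alpha_N,\qquad \sum_i\alpha_i=0,
$$

so that neuron 1 is the most excitable. The slow time is $s=\varepsilon t$, and the SISR limit is

$$
\varepsilon\to0,\qquad \tfrac12\sigma_n^2\ln(1/\varepsilon)\to\beta .\tag{2}
$$

Write $f=f(\cdot,A)$. Let $v_L<v_S<v_R$ be the roots of $f(v)=w$, and let $V_-<V_+$ be the critical points of $f$. The barriers of an isolated neuron are

$$
\Delta^L(w)=\int_{v_L}^{v_S}(w-f)\,dv,\qquad \Delta^R(w)=\int_{v_S}^{v_R}(f-w)\,dv .
$$

They coincide at $W_s=(1+A)(1-2A)(2-A)/27$, with common value $\Phi$. Throughout, $\beta$ lies in the SISR window

$$
\Delta^L(0)=\frac{A^3(2-A)}{12}<\beta<\Phi=\frac{(1-A+A^2)^2}{36}.\tag{3}
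$$

The isolated neuron jumps up at $W_u\in(0,W_s)$, where $\Delta^L=\beta$, and down at $W_d=2W_s-W_u$, where $\Delta^R=\beta$. By the symmetry of the cubic, both jumps have the same size $D=v_R-v_L$. Between jumps, $w$ falls at speed $F_L=2w-v_L$ or rises at speed $F_R=v_R-2w$. We set

$$
q=\frac{F_L(W_u)}{F_R(W_u)},\quad r=\frac{F_R(W_d)}{F_L(W_d)},\quad
\rho_L=\frac{F_L(W_u)}{F_L(W_d)},\quad \rho_R=\frac{F_R(W_d)}{F_R(W_u)},
$$

and $\rho=\rho_L\rho_R=qr$.

Two more constants measure the sensitivity of this cycle to $a$. Put $g(v)=\partial_af=v(v-1)$. Let $g_u$ be the average of $g$ over $[v_L,v_S]$ at $W_u$, and $g_d$ its average over $[v_S,v_R]$ at $W_d$. Let $\omega_u,\omega_d$ be the values at the two jumps of the continuous periodic solution of

$$
\frac{d\omega}{ds}=\frac{g(v)-\omega}{|f'(v)|}-2\omega\tag{4}
$$

along the cycle. Define

$$
P=(\omega_u-g_u)/D,\qquad Q=(\omega_d-g_d)/D .
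$$

**Lemma 1.** *Throughout the window (3), $q,\rho_L,\rho_R\in(0,1)$ and $P,Q>0$. As $\beta\uparrow\Phi$, we have $\rho\to1$, $r$ tends to a limit greater than 1, and $P,Q$ tend to positive limits. If $A\ge1/5$, then $r>1$ in the whole window.*

*Proof.* On the cycle, $-1/3<v_L<0$, $2/3<v_R<1$ and $0<w<4/27$. Thus $F_L$ is positive and increasing in $w$, while $F_R$ is positive and decreasing. Their difference $F_R-F_L=1+A-v_S-4w$ is positive at $W_s$. This gives $q<1$ and the limits of $\rho$ and $r$. At $w=f(V_+)$ the difference equals

$$
(2+2A-\varrho)/3-4W_s-8\varrho^3/27,\qquad \varrho=\sqrt{1-A+A^2}.
$$

This increases with $A$ and exceeds $0.07$ at $A=1/5$, which proves the last claim.

On both branches the speed is $F=|g|\chi$, with $\chi(v)=(1-v)^{-1}-2v+2A$. Integrating (4) gives

$$
\omega_d=\rho_R\omega_u+I_R,\qquad \omega_u=\rho_L(\omega_d+I_L),\qquad
I_{L,R}=F_{L,R}(W_d)\int\frac{g}{F^2}\,dv .
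$$

The integrals run over the $v$-ranges of the two arcs, which have equal length. By the monotonicity of the speeds, $I_L\ge\int_Ldv/\chi$ and $|I_R|\le\int_Rdv/\chi$. Moreover, $\chi-2A$ is at most $17/12$ on the left arc and at least $5/3$ on the right arc. Hence $(1-\rho)\omega_u=\rho_L(I_L+I_R)>0$. From $f(v_L)=f(v_S)$ and $v_L+v_S>0$ we get

$$
g_u=-\tfrac16\big[(1-2A)(v_L+v_S)+2A\big]<-A/3,
$$

so $P>A/(3D)$.

The minimum of $g$ on the cycle is $g_0=g(v_R(W_d))<0$. This constant is a subsolution of (4), so $\omega_d\ge g_0$. Since $v_S+v_R>1$, we have $g(v_S)<g(v_R)$, and convexity gives $g_d<g_0$. Thus $Q\ge(g_0-g_d)/D>0$.

Finally, $I_L$, $I_R$ and $1-\rho$ are smooth functions of $W_d-W_u$ that vanish at zero, the last with nonzero derivative. So $P$ and $Q$ converge as $\beta\uparrow\Phi$, and both lower bounds remain positive. ∎

The drift of $v$ in (1) is $-\nabla_vE$, where

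$$
E(v,w)=\sum_i\int_0^{v_i}\big[w_i-f(u,a_i)\big]du+\frac K2\sum_{i<j}(v_i-v_j)^2 .
$$

For small $K$, with all $w_i$ in a small neighborhood of $[W_u,W_d]$, this potential has exactly $3^N$ critical points. They are nondegenerate continuations of the points of $\{v_L,v_S,v_R\}^N$. In each of the $2^N$ wells, every neuron is either down ($L$) or up ($R$). The *barrier of neuron $i$* is the height above the well of the saddle obtained by changing its letter to $S$. In the *threshold dynamics*, $v$ sits in a well, $dw/ds=v-2w$, and a neuron flips instantly when its barrier is at most $\beta$.

In the noisy system, a neuron turns up when $v_i$ reaches $V_+$ and turns down when it next reaches $V_-$. Turning up counts as a spike. As in Ref. [6], we measure irregularity by

$$
\mathrm{cv}_M=\frac{\big(N^{-1}\sum_i\operatorname{Var}\tau_i\big)^{1/2}}{N^{-1}\sum_i\langle\tau_i\rangle},
$$

where the mean and variance are taken over the first $M$ interspike intervals $\tau_i$ of neuron $i$.

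Diversity enters through two walks. For $X\in\mathbb R^{N-1}$ put

$$
S_j(X)=\sum_{i\le j}(X_i-1),\qquad h_j(X)=\Big[S_j(X)-\max_{0\le i<j}S_i(X)\Big]_+ ,
$$

with $S_0=0$. Define $\tilde h_j$ in the same way, reading the indices from $N-1$ down to 1. Let

$$
X_j^*=P(\alpha_{j+1}-\alpha_j),\qquad Y_j^*=Q(\alpha_{j+1}-\alpha_j).
$$

The *records* are the elements $j_1<\dots<j_n$ of $\mathcal R=\{j:h_j(X^*)>0\}$. Write $\gamma_k=h_{j_k}(X^*)$, $G_k=\gamma_1+\dots+\gamma_k$ and $G=G_n$, with $G_0=0$. For the reversed walk write $\tilde\gamma_j=\tilde h_j(Y^*)$, $\tilde{\mathcal R}=\{j:\tilde\gamma_j>0\}$ and $\tilde G=\sum_j\tilde\gamma_j$. Set $p=1+\max\mathcal R$ and $\tilde p=\min\tilde{\mathcal R}$, with $p=1$ or $\tilde p=N$ if the corresponding set is empty. We assume:

- **(H1)** Neither walk ever equals its previous maximum.
- **(H2)** $P(\alpha_{\tilde p}-\alpha_p)>(1+1/r)\tilde G$ and $Q(\alpha_{\tilde p}-\alpha_p)>(1+1/q)G$.
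- **(H3)** $r(1-\rho)G<1$.

The first condition is generic. The second places a core of neurons between the two sets of records, and implies $p<\tilde p$. The third prevents the early neurons from overtaking each other. Lastly, let $m_k$ be the least integer $m\ge0$ such that

$$
\gamma_k(1+\rho^{-1}+\dots+\rho^{-m})>rG_k,\tag{5}
$$

and put $\nu=1+m_1+\dots+m_n$.

**Theorem.** *Fix $A,\beta,N,\alpha$ satisfying (3) and (H1)–(H3). There are $K_0,c,C>0$ such that, for each $0<K<K_0$, the following holds on a nonempty open set of nearly synchronous initial values $w(0)$, with $v(0)$ at the all-down well.*

*(a) In the limit (2), every spike time, measured in slow time, converges in probability to that of the threshold dynamics, in which each neuron fires once per cycle. In particular, $\mathrm{cv}_M$ has a deterministic limit $\overline{\mathrm{cv}}_M$.*

*(b) If $n=0$ or $r<1$, all these threshold orbits approach one periodic orbit, and $\overline{\mathrm{cv}}_M\to0$ as $M\to\infty$.*

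*(c) If $n\ge1$ and $r>1$, then for almost every $w(0)$ and all large $M$,*
$$cK\le\overline{\mathrm{cv}}_M\le CK .$$

*(d) If in addition $r\rho^{\nu-1}>1$, then for almost every $w(0)$ the return map has exactly $n$ positive and $N-1-n$ negative Lyapunov exponents. The grouping of neurons into simultaneous spikes is not eventually periodic.*

The statement on exponents means that tangent vectors in an $n$-dimensional subspace grow exponentially, while those in a complementary subspace decay exponentially. We first analyze the threshold dynamics and prove (b)–(d), and then return to the noise to prove (a).

*The return map.* Suppose that all $w_i=W_u+O(K)$. The first-order change of a critical value is the perturbation evaluated at the unperturbed critical point. Hence a down neuron $i$, with $m$ other neurons up, has barrier

$$
\beta+KD(v_S-v_L)\big[x_i-m+O(K)\big],\qquad
x_i=\frac{w_i-W_u-Kg_u\alpha_i}{KD}+\text{const},\tag{6}
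$$

where the constant depends on neither $i$ nor $m$. Each flip therefore lowers the barriers of the neurons that are still down.

Measure slow time in units of $KD/F_L(W_u)$. To leading order, $x_i$ falls at speed 1 before the flip and rises at speed $1/q$ after it. Let $X_j=x_{j+1}-x_j$ be the gaps at the instant when neuron 1 flips. If the neurons flip in index order, neuron $j+1$ does so after a delay $\max_{i\le j}S_i(X)$. The *pause* between neurons $j$ and $j+1$ is thus $h_j(X)$. During that pause, gap $j$ shrinks at rate $1+1/q$ and the other gaps do not change.

Near $W_d$, define $y_i$ as in (6) with $W_d,g_d$ and the appropriate constant. The same expansion shows that an up neuron flips when $y_i\ge-m$, where $m$ now counts the neurons already down. Let $Y$ be the gaps of $y$ when neuron $N$ flips. If the order is $N,\dots,1$, the pauses are $\tilde h_j(Y)$ in units of $KD/F_R(W_d)$, and each gap shrinks during its pause at rate $1+1/r$.

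On the two long arcs, all neurons are on the same branch and within $O(K)$ of each other, so the coupling term is $O(K^2)$. Their barriers decrease monotonically, so no flip occurs early. By (4), the quantity $(w_{j+1}-w_j)/K-\omega(\alpha_{j+1}-\alpha_j)$ is multiplied, to leading order, by $\rho_R$ or $\rho_L$. One cycle therefore gives the map $T_0:X\mapsto X'$,

$$
\begin{aligned}
Y&=Y^*+\rho_R\big[X-X^*-(1+1/q)\,h(X)\big],\\
X'&=X^*+\rho_L\big[Y-Y^*-(1+1/r)\,\tilde h(Y)\big].
\end{aligned}\tag{7}
$$

We now find an invariant set on which the assumed firing order is justified. Put

$$
z_k=\gamma_k+X_{j_k}-X^*_{j_k},\qquad Z_k=z_1+\dots+z_k,\qquad Z_0=0 .
$$

Let $\Lambda$ be the compact convex set defined by

$$
\begin{gathered}
X_j=X_j^*-\frac{\rho_L(1+1/r)}{1+q}\,\tilde\gamma_j\quad(j\notin\mathcal R),\\
\underline z_k\le z_k\le\gamma_k,\qquad Z_k\le(1-\rho)G_k\quad(1\le k\le n),
\end{gathered}\tag{8}
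$$

where $\underline z_k=(1-\rho)\gamma_k-r\min\{\gamma_k,(1-\rho)G_k\}$. It contains the point with $z_k=(1-\rho)\gamma_k$.

**Lemma 2.** *The set $\Lambda$ is forward invariant under $T_0$. On any sufficiently small convex neighborhood $\mathcal O$ of $\Lambda$, and for small $K$, the return map $T_K$ of the threshold dynamics is continuous and equals $T_0+O(K)$. It is a selection of smooth branches indexed by the* pattern*, that is, the set of gaps in $\mathcal R$ with a positive pause. Each branch is defined on all of $\mathcal O$ and is $O(K)$-close in $C^1$ to the corresponding affine branch of $T_0$. Orbits starting in a smaller neighborhood of $\Lambda$ never leave $\mathcal O$.*

*Proof.* On $\Lambda$ we have $X\le X^*$ componentwise, and hence $Y\le Y^*$. Let $j\notin\mathcal R$, and let $i$ be the last element of $\mathcal R\cup\{0\}$ before $j$. By (H1),

$$
S_j(X)-S_i(X)\le S_j(X^*)-S_i(X^*)<0 .\tag{9}
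$$

So $h_j=0$ near $\Lambda$. Likewise $\tilde h_j=0$ near $\Lambda$ for $j\notin\tilde{\mathcal R}$.

For $j\in\tilde{\mathcal R}$, substitution in (7), using $p<\tilde p$, gives $\tilde h_j=(1-\rho)\tilde\gamma_j/(1+q)>0$ and $X_j'=X_j$ on $\Lambda$. Near $\Lambda$, the coordinates outside $\mathcal R$ thus obey an autonomous affine map. Its fixed point is given by (8), and it is triangular with diagonal entries $-q$ on $\tilde{\mathcal R}$ and $\rho$ elsewhere.

On $\Lambda$, the remaining coordinates obey

$$
z_k'=\rho z_k+(1-\rho)\gamma_k-(\rho+r)b_k,\qquad
b_k=h_{j_k}=\Big[Z_k-\max_{0\le i<k}Z_i\Big]_+ .\tag{10}
$$

It follows that $z_k'-\gamma_k\le\rho(z_k-\gamma_k)$ and

$$
Z_k'=\rho Z_k+(1-\rho)G_k-(\rho+r)\max_{0\le i\le k}Z_i\le(1-\rho)G_k .
$$

If $b_k>0$, then $b_k\le\min(z_k,Z_k)$, so $z_k'\ge(1-\rho)\gamma_k-rb_k\ge\underline z_k$. If $b_k=0$, then $z_k'-\underline z_k\ge\rho(z_k-\underline z_k)$. Hence $T_0\Lambda\subset\Lambda$.

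Next we check the firing order. Since $\gamma_k\le X^*_{j_k}-1$, condition (H3) gives $X_{j_k}\ge1+z_k>0$. Thus $x_1<\dots<x_p$. By (8) and (H2), $x_i>x_p$ for all $i>p$. So neurons $1,\dots,p$ turn up in order, and by (9) all later ones follow neuron $p$ instantly.

In the downward phase, $Y_j>0$ for $j\ge\tilde p$, because either $Y_j=Y_j^*$ or $\tilde h_j>0$. Also

$$
Y^*_{j_k}-Y_{j_k}=\frac{\gamma_k-z_k'}{\rho_L}\le\frac{(\rho+r)\gamma_k}{\rho_L}\le(1+1/q)\gamma_k .
$$

By (H2), $y_i<y_{\tilde p}$ for all $i<\tilde p$. So neurons $N,\dots,\tilde p$ turn down in order, and the rest follow instantly. These ordering inequalities are strict, and they persist near $\Lambda$ for small $K$.

After the rescaling in (6), the barriers and the flows along the arcs and pauses extend smoothly to $K=0$, and all threshold crossings are transversal. For a prescribed pattern, the implicit function theorem determines the pauses smoothly on $\mathcal O$, provided we allow them to be negative. This gives the branches and their $C^1$ estimates. The true map takes the positive part of each pause in turn, so it is continuous and equals $T_0+O(K)$.

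Finally, start within $\eta$ of $\Lambda$ and let $K\le\eta$. While the orbit is in $\mathcal O$, its coordinates outside $\mathcal R$ stay within $O(\eta)$ of their fixed values, so (10) holds up to $O(\eta)$. The inequalities following (10) show that a violation of any bound in (8) is at each step either reset to $O(\eta)$, or multiplied by at most $\rho$ and increased by $O(\eta)$. All violations therefore remain $O(\eta)$, and for small $\eta$ the orbit cannot leave $\mathcal O$. ∎

*Proof of (b).* List first the coordinates outside $\mathcal R\cup\tilde{\mathcal R}$, then those in $\tilde{\mathcal R}$, and then those in $\mathcal R$ in increasing order. Every branch of $T_0$ then has a lower triangular derivative, with diagonal entries

$$
-r\ \text{ on the pattern},\qquad -q\ \text{ on }\tilde{\mathcal R},\qquad \rho\ \text{ elsewhere}.\tag{11}
$$

In a maximum norm with rapidly decreasing weights, the off-diagonal parts of finitely many such matrices are as small as we wish. If $n=0$ or $r<1$, all branches are therefore contractions in a common norm. For small $K$, so is their continuous selection $T_K$ on the convex set $\mathcal O$. Applying Lemma 2 to a neighborhood with closure in $\mathcal O$, we see that the trapped orbits converge to a unique fixed point. The interspike intervals then converge to a constant. ∎

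When $r>1$, (11) shows how coherence is lost. Neurons that fire ahead of the others accumulate extra recovery current during the pause, and this overcorrects their lead. We first show that it happens repeatedly at every record.

**Lemma 3.** *There is $\eta_0>0$ such that, for small $\mathcal O$ and $K$, along every trapped orbit each gap in $\mathcal R$ has a scaled pause greater than $\eta_0$ at least once in any $\nu$ consecutive cycles.*

*Proof.* By compactness and continuity, it suffices to find a positive pause along orbits of $T_0$ in $\Lambda$. We show by induction that $b_k>0$ at least once in any $\nu_k=1+m_1+\dots+m_k$ consecutive cycles.

Suppose that $b_k=0$ in cycles $0,\dots,\nu_k-1$. Since $z_k(0)\ge(1-\rho)(\gamma_k-rG_k)$, Eq. (10) gives

$$
z_k(m)\ge(1-\rho)\rho^m\big[\gamma_k(1+\rho^{-1}+\dots+\rho^{-m})-rG_k\big].
$$

By (5), $z_k>0$ in the last $\nu_{k-1}$ of these cycles, where $\nu_0=1$. In one of them $Z_{k-1}=\max_{i<k}Z_i$: this is trivial for $k=1$, and otherwise follows from the induction hypothesis. In that cycle $b_k=z_k>0$, a contradiction. ∎

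*Proof of (c).* Choose an integer $\kappa$ with $r^\kappa\ge4$, and group the cycles into blocks of length $\ell=\kappa\nu$. Consider the product of the derivatives of the branches of $T_0$ over a block of patterns of a trapped orbit. Its diagonal entries outside $\mathcal R$ have modulus at most $\rho^\ell$, because $q=\rho/r<\rho$. By Lemma 3, the smallest modulus $d$ of its diagonal entries in $\mathcal R$ satisfies

$$
d\ge(r\rho^{\nu-1})^\kappa\ge4\rho^\ell .\tag{12}
$$

If two orbits of $T_K$ have the same patterns during a block, their difference is multiplied by a product of averaged branch derivatives. Choose the weights, and then $K_0$, so that any such product differs from the diagonal matrix just described by at most $\rho^\ell$ in norm.

Split a vector as $u=(u_+,u_-)$, with $u_+$ its components in $\mathcal R$. Its image $u'$ after a block satisfies

$$
|u_-'|\le2\rho^\ell|u|,\qquad |u_+'|\ge d|u_+|-\rho^\ell|u| .\tag{13}
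$$

So the cone $|u_-|<|u_+|$ is invariant, and each block multiplies lengths in it by at least $d/2$. This factor always exceeds $\rho^\ell$. It is at least $r^\ell/2\ge2$ in a *full* block, meaning one whose patterns all equal $\mathcal R$.

Fix a line parallel to the $X_{j_1}$-axis and a number $\delta<1/2$. Consider the pattern sequences of $m$ blocks in which at most $\delta m$ blocks are not full. There are at most $e^{m\mathcal H(\delta)}2^{n\ell\delta m}$ of them, where $\mathcal H(\delta)=-\delta\ln\delta-(1-\delta)\ln(1-\delta)$. Since orbits stay bounded, the initial points on the line that share one such sequence form a set of diameter at most

$$
C\,2^{-(1-\delta)m}\rho^{-\ell\delta m}.
$$

For a small $\delta>0$, independent of $K$, the product of these two bounds is summable in $m$. By the Borel–Cantelli lemma and Fubini's theorem, almost every orbit has more than $\delta m$ non-full blocks among its first $m$, for all large $m$.

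In a non-full block, some gap $j\in\mathcal R$ has zero pause. By Lemma 3 its pause exceeds $\eta_0$ within the next $\nu$ cycles, so it changes by at least $\eta_0/\nu$ between two consecutive cycles. The change of a pause, multiplied by $KD/F_L(W_u)$, is exactly the difference $\tau_{j+1}-\tau_j$ of the corresponding interspike intervals.

Thus $\sum_j(\tau_{j+1}-\tau_j)^2\ge cK^2$ in a fixed positive fraction of the cycles. The sample mean of $\tau_{j+1}-\tau_j$ tends to zero, because its sum telescopes. Now

$$
\operatorname{Var}(\tau_{j+1}-\tau_j)\le2\operatorname{Var}\tau_j+2\operatorname{Var}\tau_{j+1}
$$

gives $\sum_i\operatorname{Var}\tau_i\ge cK^2$ for large $M$, with a smaller $c$. Every interval equals the period of the isolated neuron up to $O(K)$, and both bounds in (c) follow.

The open set in the theorem is obtained by flowing the smaller neighborhood of Lemma 2 backward for a short time. Null sets of the section correspond to null sets of initial values. ∎

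*Proof of (d).* Increase $\kappa$ so that $(r\rho^{\nu-1})^\kappa\ge4$ and $\rho^\ell\le1/4$. The boundaries between patterns lie in finitely many hypersurfaces, and every branch is a local diffeomorphism. So almost every orbit avoids these boundaries, and (13) applies to its tangent vectors.

By (12), vectors in the subspace $u_-=0$ at least double in every block. The preimages of the subspace $u_+=0$ under $m$ blocks have a limit point as $m\to\infty$. It is a subspace of dimension $N-1-n$ whose images never enter the cone. By (13), its vectors shrink by a factor of at most $2\rho^\ell\le1/2$ per block.

Doubling also shows that each infinite pattern sequence belongs to at most one point of each line considered above. Only countably many sequences are eventually periodic, so together they occupy a null set. ∎

*Proof of (a).* We adapt the standard small-noise estimates [15] to a moving $w$. The $v$-equation is cooperative, so solutions with the same $w(\cdot)$ and the same noise remain ordered componentwise. We write "w.h.p." for "with probability tending to one".

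Work in a large cube $[-\bar v,\bar v]^N$ that is forward invariant for the noiseless flow and contains the sublevel sets used below. For small $K$, the sets $\{v_i\ge V_+\}$ and $\{v_i\le V_-\}$ are forward invariant within it. So, in the basin of a well, down neurons have $v_i<V_+$ and up neurons have $v_i>V_-$.

The minimum of $E$ on the boundary of the basin is attained at a critical point. By the preceding remark, its label arises from that of the well by changing some letters to $S$. Its height is therefore at least the smallest barrier. Write $H$ for the energy above the well. For $H_1$ below all barriers, the part of the basin where $H\le H_1$ is thus compact and varies continuously with $w$, and on it $|\nabla E|^2\ge cH$.

We need two estimates. Both also apply to a single neuron with constant $w$.

**(A) Confinement.** *Let $w$ be adapted with $|dw/dt|\le C\varepsilon$, and let $H_1>\beta$ lie below all barriers of a well for $w$ in a compact set. Start $v$ in the basin with $H\le H_0<H_1$. Over bounded slow times, and while $w$ stays in that set, w.h.p. $v$ remains in the basin with $H<H_1$. Its squared distance from the well, integrated over slow time, tends to zero in probability.*

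Indeed, since $\varepsilon\ll\sigma_n^2$, Itô's formula gives

$$
dH=\big[-|\nabla E|^2+O(\sigma_n^2)\big]dt+\sigma_n\nabla E\cdot dB .\tag{14}
$$

Take $\lambda\in(2\beta/H_1,2)$. The drift of $e^{\lambda H/\sigma_n^2}$ is at most $e^{\lambda H/\sigma_n^2}(C-cH/\sigma_n^2)$, which is bounded above by a constant. The probability of reaching $H_1$ is therefore at most

$$
\big(e^{\lambda H_0/\sigma_n^2}+C/\varepsilon\big)e^{-\lambda H_1/\sigma_n^2}\to0 .
$$

Taking expectations in the stopped Eq. (14) gives $\varepsilon\,\mathbb E\int|\nabla E|^2dt=O(\varepsilon+\sigma_n^2)$, which proves the second claim.

**(B) Passage.** *Suppose that a path $\phi$ from $x$ to $y$ has action $\frac12\int_0^T|\dot\phi+\nabla E(\phi,w_0)|^2dt<2\beta$. For each $\delta>0$ there is $\eta>0$ with the following property. As long as the drift of $v$ is componentwise at least $-\nabla E(v,w_0)-\eta$, the slow time spent in $\{v\ge x\}$ before entering $\{v\ge y-\delta\}$ tends to zero in probability.*

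To see this, start a trial of duration $T$ whenever $v\ge x$ and no trial is running. By Schilder's lower bound [15], the noise follows the control that generates $\phi$, to any fixed accuracy, with conditional probability at least $\varepsilon^{1-\theta}$ for some $\theta>0$. By Gronwall's inequality and comparison, such a trial ends in $\{v\ge y-\delta\}$. The expected number of trials is thus $O(\varepsilon^{\theta-1})$, and their total slow duration vanishes.

Comparison with the scalar single-well equations with $w=\pm1$, together with (A), shows that w.h.p. $v$ stays in the cube, if $\bar v$ is large and $K$ is small.

We now use induction over the avalanches of the threshold orbit, that is, its groups of simultaneous flips. Let $v^{(j)}(w)$ be the well with neurons $1,\dots,j$ up. These wells increase with $j$, since they are limits of ordered noiseless orbits. The induction hypothesis is that, at a stopping time whose slow value tends to the time of the last avalanche, $(v,w)$ converges in probability to the state of the threshold orbit after that avalanche.

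By (A) and Gronwall's inequality, $w$ then follows the threshold orbit, with no flips, up to any time before the next avalanche. Suppose that this avalanche occurs at $s_1$ and leads upward from $v^{(j)}$ to $v^{(k)}$. By a diagonal choice, there is a stopping time with slow value $s_1-o(1)$ at which $(v,w)$ converges to the state just before it. We examine a short interval of slow time from then on, during which all $w_i=W_u+O(K)$.

First, *no neuron beyond $k$ turns up*. Run a copy $\hat v$, with the same $w$ and the same noise, from the componentwise maximum of $v$ and $v^{(k)}$. All barriers of $v^{(k)}$ exceed $\beta$, so (A) confines $\hat v$. The claim follows from $v\le\hat v$.

Second, *a neuron that is up stays up*. It dominates a scalar solution with constant $w=W_u+CK$, started at $V_+$. Since $\Delta^R(W_u)>\beta$, (A) keeps it above $v_S(W_u)+\delta_1$, where $\delta_1>0$ does not depend on $K$. Let $x^{(i)}$ have its first $i$ entries equal to this number and the others equal to $-\bar v$. This point lies in the basin of $v^{(i)}$ at $K=0$, and hence for small $K$.

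Third, *each neuron $i$ with $j<i\le k$ turns up by slow time $s_1+o(1)$*. Assume this for the neurons before $i$, and suppose that $i$ is still down at $s_1+\zeta$, for a small fixed $\zeta>0$. For an isolated neuron at $W_u$, the action needed to pass from $v=0$ to the right well is $2\int_0^{v_S}(W_u-f)\,dv<2\beta$. The scalar form of (B) applies for small $K$, and shows that $v_i<0$ except for a vanishing slow time. Hence $w_i$ has fallen by at least $W_u\zeta-o(1)$.

The barrier of neuron $i$ in the well $v^{(i-1)}$ was at most $\beta+o(1)$ at $s_1$. Its derivative in $w_i$ is bounded below by a positive constant, and its other derivatives are $O(K)$. At $s_1+\zeta$ it is therefore at most $\beta-c\zeta$.

A path from $x^{(i-1)}$ can now descend to $v^{(i-1)}$, climb to the saddle along a reversed gradient orbit, and descend to $v^{(i)}$. Its action can be made arbitrarily close to twice the barrier, and so less than $2\beta$. Cover the compact set of possible values of $w$ by finitely many neighborhoods on which (B) applies. Since $v\ge x^{(i-1)}$, neuron $i$ turns up w.h.p. before $s_1+2\zeta$. As $\zeta$ is arbitrary, the claim follows.

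At this point $x^{(k)}\le v\le\hat v$, and both bounds lie in a compact subset of the basin of $v^{(k)}$. After a further fast time that tends to infinity slowly enough, comparison gives $v-v^{(k)}\to0$ in probability. This restores the induction hypothesis.

Downward avalanches are treated in the same way, with all orderings reversed and with $V_+$ in place of $0$ in the third step. Only finitely many avalanches precede any given spike, so (a) follows. ∎

*Consequences.* Write $a_i=A+\sigma_d\xi_i$, with a centered profile $\xi_1<\dots<\xi_N$, and suppose that $r>1$. In what follows, the profile, $\beta$ and $\sigma_d/K$ are fixed first, and $K$ is then taken small.

A record exists exactly when $\sigma_d>\sigma_c$, and (H3) holds exactly when $\sigma_d<\sigma_c'$, where

$$
\sigma_c=\frac KP\min_{1\le j<N}\frac{j}{\xi_{j+1}-\xi_1},\qquad
\sigma_c'=\frac KP\min_{1\le j<N}\frac{j+[r(1-\rho)]^{-1}}{\xi_{j+1}-\xi_1}.\tag{15}
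$$

Condition (H1) excludes only finitely many values of $\sigma_d/K$. Apart from these, and wherever (H2) holds, the firing described by the theorem is coherent for $\sigma_d<\sigma_c$ and decoherent for $\sigma_c<\sigma_d<\sigma_c'$.

If the first minimum in (15) is attained only once, then $n=1$ just above $\sigma_c$, and (10) is a skew tent map with slopes $\rho$ and $-r$. In this case the hypothesis of (d) holds whenever

$$
r\rho>1,\qquad \rho+\rho^2>1 .
$$

This is immediate if $m_1=1$. If $m_1\ge2$, the minimality of $m_1$ gives $r\rho^{m_1}\ge\rho+\rho^2$. By Lemma 1, the transition thus leads directly to chaos in an upper part of the noise window that does not depend on $N$.

For Gaussian diversity, as in Ref. [6], let the $\xi_i$ be an ordered and centered standard Gaussian sample. With probability tending to one as $N\to\infty$, (H2) then holds for all $\sigma_d<\sigma_c'$. Moreover,

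$$
\frac{P\sigma_c}{K\sqrt{2\ln N}}\ \longrightarrow\ \min_{j\ge1}\frac{j}{e_1+e_2/2+\dots+e_j/j}\tag{16}
$$

in distribution, where the $e_j$ are independent standard exponential variables.

To prove this, put $\sigma_d=\mu K\sqrt{2\ln N}/P$ with $\mu\le\mu_0$. The range of the sample is $(2+o(1))\sqrt{2\ln N}$, so $S_j(X^*)<0$ for $j>5\mu_0\ln N$. Let $\Psi$ be the Gaussian distribution function. Before centering, which does not affect spacings, the variables $e_j=j\ln[\Psi(\xi_{j+1})/\Psi(\xi_j)]$ are independent standard exponentials [16]. Across the lowest $O(\ln N)$ sample points, $(\ln\Psi)'=(1+o(1))\sqrt{2\ln N}$. Hence $X_j^*=(1+o(1))\mu e_j/j$ uniformly in that range.

Since $\sum_{i\le j}e_i/i=o(j)$ almost surely, (16) follows. It also follows that $p$ and $G/\mu$ are bounded in probability, uniformly in $\mu\le\mu_0$. By symmetry so are $N-\tilde p$ and $\tilde G/\mu$, whereas $\alpha_{\tilde p}-\alpha_p\sim4\mu\ln N/P$. This gives (H2) for $\mu\le\mu_0$. The term $j=1$ in (15) shows that the value of $\mu$ at $\sigma_c'$ is bounded in probability, which completes the argument.

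The Gaussian threshold is thus of order $K\sqrt{\ln N}$ and remains random in large networks. An equally spaced profile of unit variance is far more robust. Both of its walks decrease strictly, and (b) applies, for all

$$
\sigma_d<\frac{K}{\max(P,Q)}\sqrt{\frac{N^2-1}{12}} .
$$

Finally, the number of positive exponents can be proportional to $N$. Let $P_0,Q_0$ be the limits in Lemma 1. Take the first $n=\lfloor\theta N\rfloor$ spacings of $\alpha$ equal to $2/\min(P_0,Q_0)$, and the others equal to $1/[2\max(P_0,Q_0)]$. For small fixed $\theta>0$, large $N$ and $\beta$ near $\Phi$, the forward walk rises for $n$ steps and then falls, while the reversed walk stays negative. So $\mathcal R=\{1,\dots,n\}$ and $\tilde{\mathcal R}$ is empty. Condition (H1) holds, and so does (H2), because $G=O(\theta N)$ while $\alpha_{\tilde p}-\alpha_p$ is of order $N$.

Now fix $N$ and let $\beta\uparrow\Phi$. By (5), $m_k\le rG_k/\gamma_k$ stays bounded while $\rho\to1$. Thus (H3) and the hypothesis of (d) eventually hold, and there are exactly $\lfloor\theta N\rfloor$ positive exponents. For the mirror profile $\alpha_i\mapsto-\alpha_{N+1-i}$, the two walks exchange roles, so (H1)–(H3) hold with $\mathcal R$ empty. That network has the same mean and variance, and by (b) it fires periodically.

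In conclusion, diversity-induced decoherence can persist in the singular limit of SISR without the loss of any energy barrier. In the regime of the theorem with $r>1$, it is caused by excitable neurons that are too widely spaced to recruit the rest of the network, and the resulting coefficient of variation is of the order of the coupling. These results concern nearly synchronous states, with the limit (2) taken before the number of spikes tends to infinity. The bound $K_0$ is not explicit, and we make no claim about the strongly coupled simulations of Ref. [6]. The dynamics beyond (H3), where the early neurons may exchange places, remains open.

---

[1] C. J. Tessone, C. R. Mirasso, R. Toral, and J. D. Gunton, Phys. Rev. Lett. **97**, 194101 (2006).

[2] C. Zhou, J. Kurths, and B. Hu, Phys. Rev. Lett. **87**, 098101 (2001).

[3] S. Nath and M. E. Yamakou, arXiv:2609.27896 (2026).

[4] M. I. Freidlin, J. Stat. Phys. **103**, 283 (2001).

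[5] C. B. Muratov, E. Vanden-Eijnden, and W. E, Physica D **210**, 227 (2005).

[6] M. E. Yamakou, E. Heinsalu, M. Patriarca, and S. Scialla, Phys. Rev. E **106**, L032401 (2022); arXiv:2206.08064.

[7] D. Somers and N. Kopell, Biol. Cybern. **68**, 393 (1993).

[8] M. Tsodyks, I. Mitkov, and H. Sompolinsky, Phys. Rev. Lett. **71**, 1280 (1993).

[9] S. Bottani, Phys. Rev. Lett. **74**, 4189 (1995).

[10] J. Rubin and D. Terman, SIAM J. Appl. Dyn. Syst. **1**, 146 (2002).

[11] P. C. Hemmer and A. Hansen, J. Appl. Mech. **59**, 909 (1992).

[12] Y. S. Tang, A. I. Mees, and L. O. Chua, IEEE Trans. Circuits Syst. **30**, 620 (1983).

[13] S. Ito, S. Tanaka, and H. Nakada, Tokyo J. Math. **2**, 241 (1979).

[14] I. Ghosh and D. J. W. Simpson, arXiv:2410.22563 (2024).

[15] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. (Springer, 2012), Chaps. 3 and 4.

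[16] A. Rényi, Acta Math. Acad. Sci. Hungar. **4**, 191 (1953).
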